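\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\Rplus}{\mathbb{R}_+}
\newcommand{\U}{\mathcal{U}(T^b)}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{gvpn}{Generalized VPN Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{From hub trees to hub cacti in the generalized VPN problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the generalized VPN problem, capacity must be reserved in a network for every traffic pattern that fits in a given capacitated tree $T$. Olver showed that among the solutions obtained by embedding a tree of hubs into the network, it is optimal to embed $T$ itself. We prove that embedding $T$ remains optimal when the hubs may be joined by any cactus, and traffic may be split over several paths in fixed proportions. In particular, the Generalized VPN Conjecture of Olver and Shepherd holds on rings and on all cactus networks, even for multipath routing. For multipath routing this is the exact boundary. On every other connected simple graph there is an instance, with some terminals sharing a vertex, in which a multipath solution is cheaper than every embedding of $T$.
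\end{abstract}

\section{Introduction}

\subsection{Robust network design}

A network operator usually has to reserve capacity before the traffic is known. \emph{Robust network design}~\cite{BK03} models this by prescribing a set of traffic patterns, each of which the reservation must be able to carry.

The network is a graph $G=(V,E)$, with a cost $c(e)\ge0$ per unit of capacity on each edge. All graphs in this paper are undirected, connected and simple. There is a set $W$ of \emph{terminals}, and terminal $i$ is located at the vertex $a(i)$. Several terminals may share a vertex; this is equivalent to giving each its own vertex, attached by a pendant edge of cost zero. A \emph{demand} $D$ assigns an amount $D_{ij}\ge 0$ to each unordered pair of terminals, and the set $\mathcal U$ of demands to be supported is the \emph{universe}.

Routing is \emph{oblivious}, that is, fixed before the demand is revealed. A \emph{multipath template} specifies for each pair $\{i,j\}$ a probability distribution on $a(i)$-$a(j)$ walks. Let $x_{ij}(e)$ be the expected number of times that this walk traverses $e$. A capacity allocation $u\in\Rplus^E$ is \emph{feasible} if some multipath template satisfies
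\begin{equation}\label{eq:feasible}
u(e)\ \ge\ \max_{D\in\mathcal U}\sum_{\{i,j\}\subseteq W}D_{ij}\,x_{ij}(e)\qquad\forall e\in E.
\end{equation}
The multipath problem is to minimize $c\cdot u$ over feasible $u$. In the \emph{single-path} problem each distribution must be concentrated on one walk, so its optimum is at least as large.

\subsection{The generalized VPN problem}

Let $T$ be a tree with leaf set $W$ and edge capacities $b\ge0$, and let $T_{ij}$ denote the edge set of its $i$-$j$ path. Olver and Shepherd~\cite{OS} introduced the universe
\[
\U=\Bigl\{D\ge0:\ \sum_{\{i,j\}:\,f\in T_{ij}}D_{ij}\le b(f)\quad\forall f\in E(T)\Bigr\}.
\]
Robust network design with this universe is the \emph{generalized VPN problem}. If $T$ is a star, the only constraint is a bound on the total traffic at each terminal, and we recover the hose model~\cite{FST97,D99}.

One way to support $\U$ is to lay out a copy of $T$ in the network. Each internal node becomes a hub at some vertex, and each edge $f$ becomes a cable of capacity $b(f)$ along some path. Such a solution is a \emph{$T$-hubbing}. Olver and Shepherd showed that a cheapest one can be computed in polynomial time and costs at most $8$ times the single-path optimum. They conjectured that it attains this optimum.

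\subsection{Hierarchical hubbing and cactus hubbing}

Fr\'echette et al.~\cite{FSTW13} let the designer lay out any capacitated tree that supports the universe, and called the result a \emph{hierarchical hubbing}. Olver~\cite{O16} proved that for $\U$ the choice of tree brings no benefit: some optimal hierarchical hubbing is a $T$-hubbing. This is the closest earlier result, and the one we strengthen.

Within a tree of hubs there is no routing decision to make, since two terminals are joined by only one simple path. This changes as soon as the hubs are connected in a ring. Every pair of terminals can then choose its own direction, or its own split between the two directions, and the capacity needed on an edge depends on all of these choices together.

We therefore allow the hubs to be connected by an arbitrary graph $F$, with any feasible multipath solution on it, and ask for which $F$ a $T$-hubbing is always at least as good. A \emph{cactus}, or tree of rings, is a graph each of whose blocks is an edge or a cycle. We will show that the graphs $F$ with this property are exactly the cacti.

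\begin{remark}
For other universes, rings of hubs do help. Put one terminal at each vertex of a triangle with unit costs, and let the only demand be one unit between each pair. Direct routing costs $3$. A hub tree is a subdivided star whose cables need capacity $2$, so every hierarchical hubbing costs at least $4$.
\end{remark}

\section{Cactus hubbing for the generalized VPN problem}

Our main result is the following; the formal definitions are in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let $u$ be the capacity allocation of a cactus hubbing for $\U$ in an arbitrary network $G$. Then some convex combination of capacity allocations of $T$-hubbings is at most $u$ on every edge. Consequently, for all costs $c\ge0$, some optimal cactus hubbing is a $T$-hubbing, and one can be found in polynomial time.
\end{theorem}

If $G$ is itself a cactus, every feasible allocation is a cactus hubbing. So the theorem settles the conjecture of Olver and Shepherd on such networks, as we discuss in Section~\ref{sec:vpn}. Our second result shows that no further hub network can be admitted.

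\begin{theorem}\label{thm:converse}
Let $F$ be a connected simple graph that is not a cactus. There are nonnegative costs on $F$, a capacitated tree $T^b$ with eleven leaves, and locations in $F$ for these terminals (not all distinct), such that some multipath solution for $\U$ in $F$ is strictly cheaper than every $T$-hubbing.
\end{theorem}

\subsection{Preliminaries}\label{sec:prelim}

From now on the universe is $\U$. We write $d$ for shortest-path distance under the costs at hand, $\delta(S)$ for the set of edges with exactly one end in $S$, and $[A]$ for the indicator of a statement $A$.

\begin{definition}
A \textbf{hub network} is a graph $F$ with terminal locations $a':W\to V(F)$ and a capacity allocation $u'$ that is feasible in $F$. An \textbf{embedding} $\psi$ of it into $G$ maps $V(F)$ to $V$ so that $\psi(a'(i))=a(i)$ for all $i\in W$, and maps each edge $vw$ to a simple, possibly trivial, $\psi(v)$-$\psi(w)$ path. Together they form an \textbf{$F$-hubbing}, whose capacity allocation is
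\[
u(e)=\sum_{h\in E(F)}[e\in\psi(h)]\,u'(h).
\]
It is a \textbf{cactus hubbing} if $F$ is a cactus. We reserve the term \textbf{$T$-hubbing} for the case $F=T$, $a'(i)=i$ and $u'=b$.
\end{definition}

Mapping the template of $F$ through $\psi$ shows that $u$ is feasible in $G$. For a $T$-hubbing this gives a single-path template. Hierarchical hubbings are the case in which $F$ is a tree with leaf set $W$. In~\cite{O16}, the capacities $b$ are first lowered until they are \emph{defining}, meaning that every edge of $T$ is saturated by some demand of $\U$. This convention makes no difference here: our positive results hold for every $b$, and the capacities in our counterexample are defining.

A \emph{placement} is a map $\varphi:V(T)\to V$ with $\varphi(i)=a(i)$ for all $i\in W$. Its cost is
\[
\cost(\varphi)=\sum_{vw\in E(T)}b(vw)\,d(\varphi(v),\varphi(w)).
\]
Since cables can follow shortest paths, the cheapest $T$-hubbing and the cheapest placement have the same cost.

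\begin{lemma}[\cite{OS}]\label{lem:dp}
A cheapest $T$-hubbing can be found in polynomial time.
\end{lemma}

We will use the underlying recurrence later. Root $T$ at an internal node (if there is none, there is only one placement). Let $m_v(x)$ be the least cost of the subtree below $v$ when $v$ is placed at $x$. For a leaf $i$ this is $0$ at $a(i)$ and $\infty$ elsewhere. For an internal node $v$,
\begin{equation}\label{eq:dp}
m_v=\sum_{w\text{ child of }v}\widehat m_w,\qquad\text{where}\quad
\widehat m_w(x)=\min_{z\in V}\bigl(m_w(z)+b(vw)\,d(x,z)\bigr).
\end{equation}

We handle multipath solutions by dualizing~\eqref{eq:feasible}, as is standard for the hose model (see, e.g.,~\cite{HKS07}).

\begin{definition}
A \textbf{cover} is a family $y=(y_f)_{f\in E(T)}$ of vectors in $\Rplus^E$ such that, for each pair of terminals $i,j$ at different locations, the capacities $\sum_{f\in T_{ij}}y_f$ admit a unit flow from $a(i)$ to $a(j)$. Its cost is $\cost(y)=\sum_f b(f)\,(c\cdot y_f)$.
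\end{definition}

\begin{lemma}\label{lem:cover}
An allocation $u$ is feasible if and only if $u\ge\sum_f b(f)\,y_f$ for some cover $y$.
\end{lemma}

\begin{proof}
Fix a template and an edge $e$. By linear programming duality, the right-hand side of~\eqref{eq:feasible} equals
\[
\min\Bigl\{\sum_f b(f)y_f(e):\ \sum_{f\in T_{ij}}y_f(e)\ge x_{ij}(e)\ \ \forall\{i,j\},\quad y_f(e)\ge0\ \ \forall f\Bigr\}.
\]
If $u$ is feasible, take an optimal solution of this program for each $e$. These form a cover, because the capacities $x_{ij}$ admit a unit flow from $a(i)$ to $a(j)$. Conversely, given a cover, decompose its unit flows into paths, and use the trivial path for terminals with the same location. This gives a template with $x_{ij}\le\sum_{f\in T_{ij}}y_f$, and~\eqref{eq:feasible} follows.
\end{proof}

\subsection{Main theorem}

Most of the work goes into the following rounding statement.

\begin{theorem}\label{thm:round}
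If the network is a cactus, then for every cover $y$ there is a placement $\varphi$ with $\cost(\varphi)\le\cost(y)$.
\end{theorem}

We prove it first for rings, and then glue blocks together at cut vertices. Theorem~\ref{thm:main} will follow by composing embeddings.

\paragraph{Ring networks}
Any two edges of a ring form a cut, and a cover yields a potential on $T$ for each such cut. These potentials need not be consistent with one another. We make them consistent by averaging, and the next lemma shows that this is free, provided that constants may be subtracted. The lemma is similar in spirit to the averaging over terminals in~\cite{GKKRY01,GKOS08}, but here the average is over edges of the network.

\begin{lemma}\label{lem:average}
Let $n$ be even, let $\eta\in\Rplus^n$, and let $A$ be an antisymmetric $n\times n$ matrix with $|A_{kl}|\le\eta_k+\eta_l$ for all $k,l$. Put $r_k=\frac1n\sum_lA_{kl}$. Then there is a $\theta\in\mathbb R$ with $\sum_k|r_k-\theta|\le\sum_k\eta_k$.
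\end{lemma}

\begin{proof}
Let $\theta$ be a median of the $r_k$. Choose signs $\sigma_k\in\{-1,1\}$, exactly half of them positive, with $|r_k-\theta|=\sigma_k(r_k-\theta)$. Then $\sum_l|\sigma_k-\sigma_l|=n$ for each $k$. Using antisymmetry,
\begin{align*}
\sum_k|r_k-\theta|=\sum_k\sigma_kr_k
&=\frac1{2n}\sum_{k,l}(\sigma_k-\sigma_l)A_{kl}\\
&\le\frac1{2n}\sum_{k,l}|\sigma_k-\sigma_l|(\eta_k+\eta_l)=\sum_k\eta_k.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:ring}
Theorem~\ref{thm:round} holds when the network is a cycle.
\end{lemma}

\begin{proof}
Suppose first that the cycle has an even number $n$ of edges, all of cost $1$. Number both the vertices and the edges $0,\dots,n-1$, so that edge $k$ joins $k$ to $k+1\bmod n$. For a terminal $i$, put $h_i(k)=[a(i)\le k]$.

For $k<l$, the only edges leaving the vertex set $\{k+1,\dots,l\}$ are $k$ and $l$. Give each $f\in E(T)$ the length $y_f(k)+y_f(l)$. Since $y$ is a cover, a terminal located in this set is at distance at least $1$ in $T$ from every terminal located outside it. For $v\in V(T)$, let $\pi_{lk}(v)$ be the distance from $v$ to the terminals located outside the set, truncated at $1$ (and equal to $1$ if there are none). Put $\pi_{kl}=-\pi_{lk}$ and $\pi_{kk}=0$. Then for all $k$ and $l$,
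\begin{align}
\pi_{kl}(i)&=h_i(k)-h_i(l)&&\forall i\in W,\label{eq:boundary}\\
|\pi_{kl}(v)-\pi_{kl}(w)|&\le y_{vw}(k)+y_{vw}(l)&&\forall vw\in E(T).\label{eq:lipschitz}
\end{align}

Define
\[
z_v(k)=\kappa_v+\frac1n\sum_l\pi_{kl}(v),
\]
where the constants $\kappa_v$ are chosen as follows. Root $T$ anywhere, and give the root the constant $0$. If $w$ is a child of $v$, then by~\eqref{eq:lipschitz} we may apply Lemma~\ref{lem:average} with $A_{kl}=\pi_{kl}(v)-\pi_{kl}(w)$ and $\eta=y_{vw}$. With the resulting $\theta$, set $\kappa_w=\kappa_v+\theta$. Then $z_v(k)-z_w(k)=r_k-\theta$, and so
\begin{equation}\label{eq:z}
\sum_k|z_v(k)-z_w(k)|\le\sum_ky_{vw}(k)\qquad\forall vw\in E(T).
\end{equation}

Now draw a single $\alpha$ uniformly from $[0,1)$, and for every node $v$ let
\[
N_v=\sum_k\lfloor z_v(k)+\alpha\rfloor,\qquad \varphi(v)=(-N_v)\bmod n.
\]
We check that $\varphi$ is a placement. For a terminal $i$, equation~\eqref{eq:boundary} gives $z_i(k)=h_i(k)+\gamma_i$, where $\gamma_i$ does not depend on $k$. Hence
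\[
N_i=\sum_kh_i(k)+n\lfloor\gamma_i+\alpha\rfloor=n-a(i)+n\lfloor\gamma_i+\alpha\rfloor,
\]
and so $\varphi(i)=a(i)$. In other words, the constants only move a terminal through whole turns of the ring.

For real numbers $x$ and $x'$, the expectation of $\bigl|\lfloor x+\alpha\rfloor-\lfloor x'+\alpha\rfloor\bigr|$ is $|x-x'|$. By~\eqref{eq:z}, every edge $vw$ of $T$ therefore satisfies
\[
\mathbb E\,d(\varphi(v),\varphi(w))\le\mathbb E\,|N_v-N_w|\le\sum_k|z_v(k)-z_w(k)|\le c\cdot y_{vw}.
\]
Multiplying by $b(vw)$ and summing gives $\mathbb E\cost(\varphi)\le\cost(y)$, so some choice of $\alpha$ works.

Next let the costs be positive even integers. Subdivide each edge $e$ into $c(e)$ pieces of cost $1$, and give each piece the values $y_f(e)$. This is a cover of the same cost, so the subdivided cycle has a placement of cost at most $\cost(y)$. For each $e$, keep one uniformly random piece, give it cost $c(e)$, and contract the other pieces. This restores the original cycle, with the terminals at their locations. Each piece has expected cost $1$ afterwards, so the image of the placement has expected cost at most $\cost(y)$.

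Finally, for fixed $y$, both $\min_\varphi\cost(\varphi)$ and $\cost(y)$ are continuous and positively homogeneous in $c$. The inequality between them thus extends to positive rational costs, and then to all $c\ge0$.
\end{proof}

\paragraph{Cactus networks}
Rounding two blocks separately may put the same hub in both of them. A minimum cut in $T^b$ will decide which of the two positions to keep. The exchange argument is of the kind used for isolating cuts by Dahlhaus et al.~\cite{DJPSY94}.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
We use induction on the number of blocks. A single vertex is trivial, and a cycle is handled by Lemma~\ref{lem:ring}. Suppose the network is a single edge $e=st$. Let $\pi(v)$ be the distance in $T$, under the lengths $y_f(e)$, from $v$ to the terminals located at $s$, truncated at $1$ as before. Draw $\alpha$ uniformly from $[0,1)$, and place $v$ at $s$ if $\pi(v)\le\alpha$ and at $t$ otherwise. This is a placement, and it separates the ends of $f$ with probability at most $y_f(e)$. Its expected cost is thus at most $\cost(y)$.

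In the remaining case, the network is the union of two cacti $G_1,G_2$ that have fewer blocks and share just one vertex $o$. Let $W_1$ be the set of terminals located in $G_1$, and let $W_2=W\setminus W_1$. For $k\in\{1,2\}$, form an instance on $G_k$ by moving the terminals outside $W_k$ to $o$. Contracting the other cactus to $o$ shows that the restriction of $y$ to $E(G_k)$ is a cover for this instance. By induction, there are placements $\varphi_k:V(T)\to V(G_k)$ for the two instances with
\[
\cost(\varphi_1)+\cost(\varphi_2)\le\cost(y).
\]
Note that $\varphi_1=o$ on $W_2$ and $\varphi_2=o$ on $W_1$. If $W_1$ or $W_2$ is empty, one of these placements is already as required, so assume that neither is.

Choose $S\subseteq V(T)$ with $S\cap W=W_1$ to minimize $b(\delta(S))$. Let $\varphi$ agree with $\varphi_1$ on $S$ and with $\varphi_2$ elsewhere. This is a placement for the original instance. Write $\ell_k(vw)=d(\varphi_k(v),\varphi_k(w))$. The edges of $T$ outside $\delta(S)$ contribute
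\begin{equation}\label{eq:inside}
\sum_{f\subseteq S}b(f)\ell_1(f)+\sum_{f\cap S=\emptyset}b(f)\ell_2(f)
\end{equation}
to $\cost(\varphi)$.

To bound the contribution of $\delta(S)$, take a maximum flow from $W_1$ to $W_2$ in $T^b$ and decompose it into paths. By the max-flow min-cut theorem, the flow saturates $\delta(S)$ and each path crosses $\delta(S)$ exactly once. Consider a flow path $Q$ from $i\in W_1$ to $j\in W_2$ that crosses at $vw$, with $v\in S$. Since $\varphi_1(j)=o=\varphi_2(i)$, the triangle inequality gives
\[
d(\varphi(v),\varphi(w))\le d(\varphi_1(v),o)+d(o,\varphi_2(w))\le\ell_1(Q[v,j])+\ell_2(Q[i,w]).
\]
Every edge of the subpath $Q[v,j]$ has an end outside $S$, and every edge of $Q[i,w]$ has an end in $S$. Sum this inequality over the paths, weighted by their flow values. As the flow on each edge $f$ is at most $b(f)$, with equality on $\delta(S)$, the contribution of $\delta(S)$ is at most
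\[
\sum_{f\not\subseteq S}b(f)\ell_1(f)+\sum_{f\cap S\ne\emptyset}b(f)\ell_2(f).
\]
Adding~\eqref{eq:inside}, we obtain $\cost(\varphi)\le\cost(\varphi_1)+\cost(\varphi_2)\le\cost(y)$.
\end{proof}

\paragraph{General networks}
We pass from the hub network to $G$ by composition, as Olver~\cite{O16} does for hub trees.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u$ arise from a cactus $F$, a feasible allocation $u'$ and an embedding $\psi$. Given $c\in\Rplus^E$, let $c'(h)$ be the cost of the path $\psi(h)$, for each $h\in E(F)$. Then $c'\cdot u'=c\cdot u$. By Lemma~\ref{lem:cover} and Theorem~\ref{thm:round}, there is a placement $\varphi$ in $F$ whose cost under $c'$ is at most $c'\cdot u'$. The map $\psi$ does not increase distances, so $\psi\circ\varphi$ is a placement in $G$ of cost at most $c\cdot u$. Thus for every $c\ge0$ some $T$-hubbing costs at most $c\cdot u$. A $T$-hubbing is itself a cactus hubbing, so with Lemma~\ref{lem:dp} this proves the last assertion of the theorem.

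Let $K$ be the set of vectors that dominate a convex combination of allocations of $T$-hubbings. There are finitely many $T$-hubbings, so $K$ is a polyhedron. If $u\notin K$, there is a vector $c$ with $c\cdot u<c\cdot x$ for all $x\in K$. Since $K$ is closed upwards, $c\ge0$, which contradicts the previous paragraph.
\end{proof}

\begin{remark}
For hub trees, a single $T$-hubbing fits within $u$~\cite{O16}. For cacti the convex combination is needed, as one sees from two terminals on a ring that split their traffic evenly between the two directions.
\end{remark}

\subsection{Other hub networks}

The obstruction behind Theorem~\ref{thm:converse} is the \emph{diamond}, the graph $K_4$ with one edge removed. We name its vertices $s,t,p,q$, with $pq$ the missing edge.

\begin{lemma}\label{lem:diamond}
Give the edges $sp$, $pt$, $sq$, $st$ of the diamond cost $2$, and give $qt$ cost $3$. There is an instance with eleven terminals and positive integer capacities $b$ in which the cheapest $T$-hubbing costs $314$, while some feasible allocation costs $313.5$.
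\end{lemma}

\begin{proof}
The tree $T$ has internal nodes $v_0,\dots,v_5$ and is rooted at $v_0$, which has no adjacent leaf. The table describes the edge from each other internal node to its parent, and the leaves attached to that node. Each edge $f$ of $T$ also carries a \emph{label}, which is a multiset of edges of the diamond.
\[
\begin{array}{c|ccc|l}
\text{node}&\text{parent}&b&\text{label}&\text{leaves: (location, $b$, label)}\\\hline
v_1&v_0&1&qt&(p,\,9,\,2sp),\ \ (q,\,10,\,2sq),\ \ (t,\,4,\,2st)\\
v_2&v_0&6&sq&(s,\,3,\,st),\ \ (t,\,6,\,st)\\
v_3&v_0&2&st&(s,\,1,\,sq),\ \ (q,\,2,\,sq)\\
v_4&v_0&6&pt&(p,\,30,\,sp+sq),\ \ (q,\,48,\,sp+sq)\\
v_5&v_4&24&qt&(p,\,24,\,pt),\ \ (t,\,24,\,pt)
\end{array}
\]
At every internal node, each incident capacity is at most the sum of the others. A flow saturating any given edge can therefore be continued to the leaves on both sides, so the capacities are defining.

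Let $y_f$ be one half of the multiplicity vector of the label of $f$. To see that $y$ is a cover, it suffices to check that the labels along each $T_{ij}$ add up to a $2$-edge-connected multigraph containing $a(i)$ and $a(j)$. For two leaves with the same parent, the sum is a doubled path between their locations. The remaining cases are listed below. Here $x\in\{p,q,t\}$ is the location of the leaf of $v_1$, and we note that no leaf of $v_2$ or $v_3$ is located at $p$.
\[
\begin{array}{l|l}
\text{parents of the two leaves}&\text{sum of the labels}\\\hline
v_1\text{ and one of }v_2,v_3&(sq+qt+st)+2sx\\
v_1\text{ and }v_4&(sp+pt+qt+sq)+2sx\\
v_1\text{ and }v_5&2pt+2qt+2sx\\
v_2\text{ and }v_3&2sq+2st\\
v_4\text{ and one of }v_2,v_3&(sp+pt+st)+2sq\\
v_5\text{ and one of }v_2,v_3&(sq+qt+st)+2pt\\
v_4\text{ and }v_5&(sp+pt+qt+sq)
\end{array}
\]
Each sum is a connected union of cycles and doubled edges that contains both locations. So $y$ is a cover. Adding up the five rows of the first table,
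\[
\cost(y)=\tfrac12\,(95+30+10+324+168)=313.5,
\]
and Lemma~\ref{lem:cover} gives a feasible allocation of this cost.

It remains to evaluate~\eqref{eq:dp}. We write functions on the vertices as vectors in the order $(s,t,p,q)$. The distances from the four vertices are
\[
d_s=(0,2,2,2),\quad d_t=(2,0,2,3),\quad d_p=(2,2,0,4),\quad d_q=(2,3,4,0),
\]
and the recurrence gives
\[
\begin{array}{c|r@{\;=\;}l|l}
v&\multicolumn{2}{c|}{m_v}&\widehat m_v\\\hline
v_5&24d_p+24d_t&(96,48,48,168)&(96,48,48,120)\\
v_4&\widehat m_{v_5}+30d_p+48d_q&(252,252,240,240)&(252,252,240,240)\\
v_3&d_s+2d_q&(4,8,10,2)&(4,8,8,2)\\
v_2&3d_s+6d_t&(12,6,18,24)&(12,6,18,24)\\
v_1&9d_p+10d_q+4d_t&(46,48,48,48)&(46,48,48,48)
\end{array}
\]
Hence $m_{v_0}=\widehat m_{v_1}+\widehat m_{v_2}+\widehat m_{v_3}+\widehat m_{v_4}=(314,314,314,314)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Some block of $F$ is neither an edge nor a cycle. A cycle in this block together with an ear gives two vertices joined by three internally disjoint paths. As $F$ is simple, at least two of these paths have an inner vertex. So $F$ contains a subdivision $H$ of the diamond.

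On each of the five paths of $H$ that represent edges of the diamond, give one edge the cost from Lemma~\ref{lem:diamond} and the others cost zero. Give every edge outside $H$ cost $314$. Use the tree of the lemma, with the terminals at the corresponding vertices of $H$. The solution of cost $313.5$ carries over to $H$. A $T$-hubbing with a cable that uses an edge outside $H$ costs at least $314$, because $b\ge1$. Any other $T$-hubbing lies within $H$, and contracting the edges of cost zero turns it into a $T$-hubbing in the diamond of no greater cost. So it too costs at least $314$.
\end{proof}

\section{Connection to the VPN Conjecture}\label{sec:vpn}

For the hose model, Gupta et al.~\cite{GKKRY01} showed that routing through a single hub is as cheap as the best solution supported on a tree. The VPN Conjecture asserted that this is also the single-path optimum. Hurkens, Keijsper and Stougie~\cite{HKS07} proved it for rings and trees of rings, where their argument applies to multipath routing as well. Grandoni et al.~\cite{GKOS08} gave a shorter proof for rings, Fiorini et al.~\cite{FOST07} treated outerplanar networks, and Goyal, Olver and Shepherd~\cite{GOS13} proved the conjecture for all networks. The last paper also shows that the multipath version fails in general. For tree demands, the corresponding statement was proposed in~\cite{OS}.

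\begin{gvpn}
For the universe $\U$, the single-path optimum is attained by a $T$-hubbing.
\end{gvpn}

The result of~\cite{GOS13} is the case in which $T$ is a star, and the result of~\cite{O16} gives the case in which the network is a tree. We know of no earlier proof for rings. Theorem~\ref{thm:main} extends the result of~\cite{HKS07} on trees of rings from stars to arbitrary demand trees.

\begin{corollary}\label{cor:cactus}
The Generalized VPN Conjecture holds on cactus networks. On these networks, the single-path and multipath problems for $\U$ have a common optimal solution, which is a $T$-hubbing and can be found in polynomial time.
\end{corollary}

\begin{proof}
Every feasible allocation is a cactus hubbing, with $F=G$ and the identity embedding. Apply Theorem~\ref{thm:main}, and recall that a $T$-hubbing has a single-path template.
\end{proof}

Theorem~\ref{thm:main} in fact describes all feasible allocations on a cactus: they are the vectors that dominate a convex combination of $T$-hubbings. (Fiorini et al.~\cite{FOST07} use a polyhedral formulation of this kind in their work on the hose model.) So on a cactus, every concave nondecreasing function of the allocation is minimized by some $T$-hubbing.

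The result also extends to certain networks of unbounded treewidth, if the costs are restricted.

\begin{corollary}
Let $G$ be the Cartesian product of cacti $G_1,\dots,G_r$ with nonnegative edge costs, and let each edge of $G$ have the cost of the factor edge of which it is a copy. Then the multipath optimum for $\U$ in $G$ is attained by a $T$-hubbing. In particular, the Generalized VPN Conjecture holds on grids, tori and hypercubes with unit costs.
\end{corollary}

\begin{proof}
Let $u$ be feasible in $G$. For $e\in E(G_k)$, let $u_k(e)$ be the sum of $u$ over the copies of $e$. Projecting the locations and the template to $G_k$ shows that $u_k$ is feasible there. Corollary~\ref{cor:cactus} gives a placement $\varphi_k$ in $G_k$ that costs no more than $u_k$. Distances in $G$ are sums of distances in the factors, so the placement $(\varphi_1,\dots,\varphi_r)$ costs at most $c\cdot u$.
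\end{proof}

We close with two limits of these results. First, Corollary~\ref{cor:cactus} does not extend to fractional routing that may depend on the demand. On a triangle with unit costs and a unit hose at each vertex, capacity $\frac12$ on every edge then suffices, whereas every $T$-hubbing costs at least $2$. Second, the solution in Lemma~\ref{lem:diamond} splits traffic, so Theorem~\ref{thm:converse} makes no claim about single-path routing. It does show that a proof of the conjecture for outerplanar or series-parallel networks could not rely on the multipath lower bound alone. We do not know whether the conjecture holds for these two classes.

\begin{thebibliography}{99}

\bibitem{BK03}
W.~Ben-Ameur and H.~Kerivin.
New economical virtual private networks.
\emph{Comm. ACM}, 46(6):69--73, 2003.

\bibitem{DJPSY94}
E.~Dahlhaus, D.~S. Johnson, C.~H. Papadimitriou, P.~D. Seymour, and M.~Yannakakis.
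The complexity of multiterminal cuts.
\emph{SIAM J. Comput.}, 23(4):864--894, 1994.

\bibitem{D99}
N.~G. Duffield, P.~Goyal, A.~Greenberg, P.~Mishra, K.~K. Ramakrishnan, and J.~E. van~der Merwe.
A flexible model for resource management in virtual private networks.
In \emph{Proc. SIGCOMM}, pages 95--108, 1999.

\bibitem{FST97}
J.~A. Fingerhut, S.~Suri, and J.~S. Turner.
Designing least-cost nonblocking broadband networks.
\emph{J. Algorithms}, 24(2):287--309, 1997.

\bibitem{FOST07}
S.~Fiorini, G.~Oriolo, L.~Sanit\`a, and D.~O. Theis.
The VPN tree routing conjecture for outerplanar networks.
arXiv:0711.2623, 2007.

\bibitem{FSTW13}
A.~Fr\'echette, F.~B. Shepherd, M.~K. Thottan, and P.~J. Winzer.
Shortest path versus multi-hub routing in networks with uncertain demand.
In \emph{Proc. INFOCOM}, 2013. arXiv:1302.7028.

\bibitem{GOS13}
N.~Goyal, N.~Olver, and F.~B. Shepherd.
The VPN conjecture is true.
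\emph{J. ACM}, 60(3), Article 17, 2013.

\bibitem{GKOS08}
F.~Grandoni, V.~Kaibel, G.~Oriolo, and M.~Skutella.
A short proof of the VPN tree routing conjecture on ring networks.
\emph{Oper. Res. Lett.}, 36(3):361--365, 2008.

\bibitem{GKKRY01}
A.~Gupta, J.~Kleinberg, A.~Kumar, R.~Rastogi, and B.~Yener.
Provisioning a virtual private network: a network design problem for multicommodity flow.
In \emph{Proc. STOC}, pages 389--398, 2001.

\bibitem{HKS07}
C.~A.~J. Hurkens, J.~C.~M. Keijsper, and L.~Stougie.
Virtual private network design: a proof of the tree routing conjecture on ring networks.
\emph{SIAM J. Discrete Math.}, 21(2):482--503, 2007.

\bibitem{O16}
N.~Olver.
A note on hierarchical hubbing for a generalization of the VPN problem.
\emph{Oper. Res. Lett.}, 44:191--195, 2016. arXiv:1406.7841.

\bibitem{OS}
N.~Olver and F.~B. Shepherd.
Approximability of robust network design.
\emph{Math. Oper. Res.}, 39(2):561--572, 2014. Preliminary version in \emph{Proc. SODA}, 2010.

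\end{thebibliography}

\end{document}
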